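# Broadcast Gossip Stochastic Approximation: Speed–Accuracy Limits of Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much can be gained by tuning the clock probabilities and mixing weights of broadcast gossip, when these are constant in time. Consider distributed stochastic approximation with $N$ identical, equally weighted agents and a gossip relaxation time of at most $T\ge2$ broadcasts. On every strongly connected digraph, the covariance given by the limit stochastic differential equation is at least $1+(N-1)/(2T-1)$ times the centralized one. The complete digraph attains this value for each $T$. For the averaging scheme itself, with reliable links, the infimum of the product of excess variance and relaxation time is characterized, and is approached by a square-root rule for the clocks. It never exceeds $2N^3/3$. Its maximum over bidirectional networks is $(3/(4\pi^2)+o(1))N^3$, attained asymptotically by the line. Mixing weights that depend only on the sender can force the product to be at least $(N-2)!/2$.

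## 1 Introduction

*Broadcast gossip* needs no acknowledgments, but it leads to a random consensus value [2]. Small mixing weights make this value more accurate and the convergence slower. This trade-off has been computed for the complete graph and examined on other particular families [3]. In general, the variance can be expressed through an eigenvector of an $N^2\times N^2$ matrix [4], and Frasca and Hendrickx [5] bounded it from above by local quantities. In *distributed stochastic approximation* (DSA), the same randomness degrades the asymptotic covariance [6]. Stanković, Ilić and Stanković [1] treated the clock probabilities and mixing weights as *design variables*. They showed that prescribed positive mean consensus weights can be realized on every strongly connected digraph, and proposed using the design to reduce the covariance. Their criterion [1, Remark 8] replaces the second moments of the weights by squared means, so it does not register the cost of speed. We know of no earlier sharp lower bound on this cost that covers all digraphs and all designs.

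In this paper, we establish such bounds and give matching constructions. The first contribution is a *spectral inequality*, valid without symmetry or normality of the mean matrix. It yields the exact speed–covariance frontier, over all networks, of both DSA algorithms in [1] with identical, equally weighted agents. The second contribution is a characterization of the *optimal design* of the gossip scheme with reliable links. For averaging, we find its worst-case order over digraphs and its worst-case constant over bidirectional networks. As the third contribution, an example shows that the sender-dependent weights produced by Algorithm B of [1] can be factorially far from optimal.

## 2 Problem formulation and algorithms

Let $\mathcal G$ be a digraph without loops on the nodes $1,\dots,N$, $N\ge2$. At each tick, independently of the past, node $i$ is selected with probability $p_i>0$ and broadcasts its state. Its out-neighbor $j$ receives the message with probability $p_{ij}>0$, and then replaces $x_j$ by $\beta_{ij}x_j+(1-\beta_{ij})x_i$. This defines i.i.d. row-stochastic matrices $A_n$ with mean $\bar A$. A *design* is a time-invariant choice of the $p_i$ and $\beta_{ij}$ satisfying:

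(A.1) $0<\beta_{ij}\le1$, and the links with $\beta_{ij}<1$ form a strongly connected digraph on all $N$ nodes.

By [1, Lemma 1], $A_n\cdots A_k\to\mathbf 1\phi(k)$ w.p.1, where $\phi(k)$ is a random probability row vector. Its law does not depend on $k$, and $\phi(k)=\phi(k+1)A_k$ with independent factors. Its mean $\bar\phi$ is positive and satisfies $\bar\phi\bar A=\bar\phi$. We speak of *averaging* when $\bar\phi_i=1/N$ for all $i$.

Let $\mu_1,\dots,\mu_{N-1}$ be the eigenvalues of $\bar A$ other than $1$, and let $\rho=\max_k|\mu_k|<1$. Define the *excess variance* and the *relaxation time* by

$$
\chi=\sum_i\frac{\operatorname{var}\phi_i}{\bar\phi_i},\qquad \tau=\frac1{1-\rho}.
$$

If the initial states are independent, with a common mean and variances proportional to $1/\bar\phi_i$, the consensus value has $1+\chi$ times the variance of the exact $\bar\phi$-weighted average.

The DSA algorithms of [1] have the form

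$$
X_{n+1}=(A_n\otimes I)X_n+\varepsilon(C_n\otimes I)F_n ,
$$

where $F_n$ collects the local observations. Let $D_n=\operatorname{diag}\{d_i(n)\}$ indicate the agents that use an observation at tick $n$, and put $\bar d_i=E\,d_i(n)$.

*Update-convexify (AUC):* the sender and the receivers update, and $C_n=A_nD_n$.

*Convexify-update (ACU):* only the receivers update, and $C_n=D_n$.

## 3 Accuracy Analysis

### 3.1 Broadcast Gossip Communication Scheme

Define the *flow* of a design by $f_{ij}=\bar\phi_jp_ip_{ij}(1-\beta_{ij})$ on the links, and by zero elsewhere. The equation $\bar\phi\bar A=\bar\phi$ says that $f$ is a circulation:

$$
f_i:=\sum_jf_{ij}=\sum_jf_{ji}.
$$

With $L=I-\bar A$ and $\Lambda=\operatorname{diag}\{\bar\phi_i\}$, we have

$$
\Lambda Le_i=\sum_jf_{ij}(e_i-e_j). \tag{1}
$$

Put $\hat A=\Lambda^{1/2}\bar A\Lambda^{-1/2}$, $\hat L=I-\hat A$ and $u=\Lambda^{1/2}\mathbf 1$. Both $\hat A$ and $\hat A^T$ fix the unit vector $u$ and have spectral radius $\rho$ on $u^\perp$. Hence

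$$
V=\sum_{n\ge0}\hat L^T\hat A^n(\hat A^T)^n\hat L
$$

converges, is positive semidefinite, and satisfies $Vu=0$.

The upper bounds, but none of the lower bounds, require:

(A.2) The links are reliable, that is, $p_{ij}=1$.

They involve $q=\max(1-\beta_{ij})$, $\gamma=\max_if_i/p_i$, and

$$
\mathcal D(x)=\sum_{i,j}f_{ij}(x_i-x_j)^2,\qquad
\mathcal V(x)=\sum_i\bar\phi_i(x_i-\bar\phi x)^2,\qquad
\lambda=\min_{\mathcal V(x)>0}\frac{\mathcal D(x)}{2\mathcal V(x)}.
$$

**Lemma 1.** *Let $\chi_0=\sum_i\bar\phi_iV_{ii}/p_i$. Then:*

*a) every design satisfies $\chi\ge\chi_0$;*

*b) under (A.2),*

$$
\tau\le\frac1{(1-q)\lambda},\qquad
\chi\le\frac{(N-1)\gamma}{1-q},\qquad
\chi\le\chi_0+\frac{(N-1)\gamma q}{(1-q)^2}.
$$

**Proof:** Let $M$ be the covariance matrix of $\phi(0)$, and let $B=A_0-\bar A$. The two terms on the right of

$$
\phi(0)-\bar\phi=(\phi(1)-\bar\phi)\bar A+\phi(1)B
$$

are uncorrelated. Therefore

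$$
M=\bar A^TM\bar A+E\{B^T\bar\phi^T\bar\phi B\}+E\{B^TMB\}. \tag{2}
$$

Given that node $i$ broadcasts, the mean of $\bar\phi Bx$ is $p_i^{-1}\sum_jf_{ij}(x_i-x_j)$. By (1) and Jensen's inequality,

$$
E(\bar\phi Bx)^2\ge\sum_ip_i^{-1}(x^T\Lambda Le_i)^2, \tag{3}
$$

with equality under (A.2).

Iterate (2). The remainder $(\bar A^T)^nM\bar A^n$ tends to zero, since $M\mathbf 1=0$. Now $\chi=\operatorname{tr}(\Lambda^{-1/2}M\Lambda^{-1/2})$ and $\Lambda^{1/2}Le_i=\bar\phi_i^{1/2}\hat Le_i$. Thus the right side of (3) contributes

$$
\sum_i\frac{\bar\phi_i}{p_i}\sum_{n\ge0}\|(\hat A^T)^n\hat Le_i\|^2=\chi_0
$$

to $\chi$. All other contributions are nonnegative, which proves a).

For b), we use a weighted form of the argument in [5]. The identity

$$
(\beta a+(1-\beta)b)^2=\beta a^2+(1-\beta)b^2-\beta(1-\beta)(a-b)^2
$$

and $\bar\phi\bar A=\bar\phi$ give

$$
E\sum_j\bar\phi_j(A_0x)_j^2=\sum_j\bar\phi_jx_j^2-\sum_{i,j}f_{ij}\beta_{ij}(x_i-x_j)^2 .
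$$

Since $E(\bar\phi A_0x)^2\ge(\bar\phi x)^2$ and $\mathcal V$ is convex,

$$
\mathcal V(\bar Ax)\le E\,\mathcal V(A_0x)\le\mathcal V(x)-(1-q)\mathcal D(x). \tag{4}
$$

As $\mathcal V^{1/2}$ is a norm modulo constant vectors, $\rho^2\le1-2(1-q)\lambda$. This implies the bound on $\tau$.

Let $x(n)=A_{n-1}\cdots A_0x$. By (4),

$$
\sum_{n\ge0}E\,\mathcal D(x(n))\le\frac{\mathcal V(x)}{1-q}. \tag{5}
$$

The bounded martingale $\bar\phi x(n)$ converges to $\phi(0)x$. By equality in (3) and the Cauchy–Schwarz inequality, its increments have conditional variance at most $\gamma\mathcal D(x(n))$. Consequently,

$$
x^TMx\le\frac{\gamma}{1-q}\mathcal V(x). \tag{6}
$$

Sum (6) over the vectors $x^{(i)}=\bar\phi_i^{-1/2}e_i$. Since $\sum_i\mathcal V(x^{(i)})=N-1$, this gives the second bound.

Finally, (6) and the fact that centering reduces second moments yield

$$
E\{(Bx)^TMBx\}\le\frac\gamma{1-q}E\sum_j\bar\phi_j(A_0x-x)_j^2\le\frac{\gamma q}{1-q}\mathcal D(x).
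$$

The iteration of (2) therefore gives

$$
\chi-\chi_0\le\frac{\gamma q}{1-q}\sum_i\sum_{n\ge0}\mathcal D(\bar A^nx^{(i)}).
$$

The third bound follows from $\mathcal D(\bar A^nx)\le E\,\mathcal D(x(n))$ and (5). ∎

**Remark 1.** By Jensen's inequality, the worst-case root-mean-square disagreement cannot decay faster than $\rho^n$. All lower bounds below thus hold for its time constant as well. By (4), the upper bound on $\tau$ in Lemma 1 also holds for that time constant.

### 3.2 The Spectral Bound

Relation (3) shows that the matrix $L$, which drives the convergence, also generates the noise. To exploit this for a nonnormal $\bar A$, we adapt Weyl's method of comparing eigenvalues with singular values [7, Section 3.3]. Put

$$
\sigma_k=\frac{|1-\mu_k|^2}{1-|\mu_k|^2}\ \ge\ \frac{1-\rho}{1+\rho}=\frac1{2\tau-1}. \tag{7}
$$

**Lemma 2.** *For every design and every $0<s\le1$,*

$$
\sum_{k=1}^{N-1}\sigma_k^s\le\sum_{i=1}^N(1-\bar\phi_i)^{1-s}V_{ii}^s .
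$$

**Proof:** Order the $\sigma_k$ decreasingly, and let $\nu_1\ge\dots\ge\nu_{N-1}$ be the eigenvalues of $V$ on $u^\perp$. Fix $m\le N-1$. By Schur's theorem, there is a complex $N\times m$ matrix $U$ with orthonormal columns such that $\hat AU=U\Theta$, where $\Theta$ is upper triangular with diagonal $\mu_1,\dots,\mu_m$. Since $I\succeq UU^*$, we have $U^*\hat A^n(\hat A^T)^nU\succeq\Theta^n(\Theta^*)^n$. Hence

$$
U^*VU\succeq(I-\Theta)^*\Sigma(I-\Theta),\qquad
\Sigma=\sum_{n\ge0}\Theta^n(\Theta^*)^n=I+\Theta\Sigma\Theta^*.
$$

Write $\Sigma=PP^*$ with $P$ upper triangular. Then

$$
I=P^{-1}(P^{-1})^*+(P^{-1}\Theta P)(P^{-1}\Theta P)^*.
$$

The $k$-th diagonal entry gives $1\ge|P_{kk}|^{-2}+|\mu_k|^2$. Thus $\det\Sigma\ge\prod_{k\le m}(1-|\mu_k|^2)^{-1}$, a bound of a familiar type for Lyapunov equations. By Cauchy interlacing,

$$
\prod_{k\le m}\nu_k\ge\det(U^*VU)\ge\prod_{k\le m}\sigma_k .
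$$

So $(\log\nu_k)$ weakly majorizes $(\log\sigma_k)$. Since $t\mapsto e^{st}$ is increasing and convex, $\operatorname{tr}V^s\ge\sum_k\sigma_k^s$.

Let $\xi_k$ be orthonormal eigenvectors of $V$ spanning $u^\perp$. Then $\sum_k\xi_k(i)^2=1-\bar\phi_i$, and concavity gives

$$
(V^s)_{ii}=\sum_k\xi_k(i)^2\nu_k^s\le(1-\bar\phi_i)^{1-s}V_{ii}^s .
$$

Summing over $i$ completes the proof. ∎

**Theorem 1.** *Every design on every digraph satisfies*

$$
\chi\ \ge\ \Big(\sum_i\frac{p_i}{\bar\phi_i}-1\Big)^{-1}\Big(\sum_{k=1}^{N-1}\frac{|1-\mu_k|}{\sqrt{1-|\mu_k|^2}}\Big)^2. \tag{8}
$$

*In particular, every averaging design satisfies $\chi\ge(N-1)/(2\tau-1)$. Both bounds are equalities on the complete digraph with reliable links and $\beta_{ij}\equiv\beta\in(0,1)$.*

**Proof:** Lemma 2 with $s=1/2$ and the Cauchy–Schwarz inequality give

$$
\Big(\sum_k\sqrt{\sigma_k}\Big)^2\le\chi_0\sum_i\frac{p_i(1-\bar\phi_i)}{\bar\phi_i}.
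$$

Lemma 1a) yields (8). For averaging, the last sum equals $N-1$ whatever the clocks are, and (7) applies.

On the complete digraph, $A_n=\beta I+(1-\beta)\mathbf 1e_{i(n)}^T$, where $i(n)$ is the sender. Thus all $\mu_k$ equal $\beta$, and $\phi(0)=(1-\beta)\sum_n\beta^ne_{i(n)}^T$. It follows that $\bar\phi_i=p_i$ and $\chi=(N-1)(1-\beta)/(1+\beta)$, which gives equality. For equal clocks this example appears in [3]. ∎

### 3.3 Covariance of the DSA Algorithms

An observation made by agent $i$ at tick $k$ enters the consensus with the coefficient $\psi_i=(\phi(k+1)C_k)_i$. Put $w_i=E\psi_i$ and $g_i=E\psi_i^2$. The $w_i$ are the weights of the agents in the limit ordinary differential equation (ODE) of [1].

Suppose that the agents have the same mean field, with Hurwitz Jacobian $\Gamma$ at its root, and independent observation noises of covariance $R$. The limit stochastic differential equation of [1] then has drift matrix $(\sum_iw_i)\Gamma$ and noise covariance $(\sum_ig_i)R$. The stationary covariance of the estimates is proportional to $\varepsilon\sum_ig_i/\sum_iw_i$.

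A centralized recursion that uses the same observations has the same drift per tick if its step-size is $\varepsilon\sum_iw_i/\sum_i\bar d_i$. The ratio of the two covariances is therefore

$$
\kappa=\frac{(\sum_i\bar d_i)(\sum_ig_i)}{(\sum_iw_i)^2}.
$$

The results below concern this number, and their proofs do not use the diffusion approximation. We adopt the design goal of [1, Example 1]:

(A.3) $w_1=\dots=w_N$.

This goal does not force $\bar\phi$ to be uniform.

**Theorem 2.** *Let $T\ge2$. For both AUC and ACU, every design on every digraph that satisfies (A.3) and $\tau\le T$ has*

$$
\kappa\ge1+\frac{N-1}{2T-1}.
$$

*Equality holds on the complete digraph with reliable links, $p_i=1/N$ and $\beta_{ij}=1-1/T$.*

**Proof:** We first show that $E\psi_i^m=\bar d_iE\phi_i^m$ for $m=1,2$. For ACU, this follows from the independence of $\phi(k+1)$ and $d_i(k)$. For AUC, $\psi_i=\phi_i(k)d_i(k)$. When $d_i(k)=0$, the $i$-th column of $A_k$ is $e_i$, so $\phi_i(k)=\phi_i(k+1)$. Hence $E\psi_i^m=E\phi_i^m-(1-\bar d_i)E\phi_i^m$, as claimed.

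Under (A.3), $\bar d_i$ is therefore proportional to $1/\bar\phi_i$, and

$$
\kappa=H(1+\chi),\qquad H=\frac1{N^2}\sum_i\frac1{\bar\phi_i}\ge1. \tag{9}
$$

Put $\sigma=1/(2T-1)$. Apply (7), Lemma 2 with $s=1/3$, and Hölder's inequality with three factors:

$$
(N-1)^3\sigma\le\Big(\sum_i\frac{\bar\phi_iV_{ii}}{p_i}\Big)\Big(\sum_ip_i\Big)\Big(\sum_i\frac{(1-\bar\phi_i)^2}{\bar\phi_i}\Big)
\le\chi\,\big[(N-1)^2+N^2(H-1)\big].
$$

Moreover,

$$
\frac{(N-1)^2H}{(N-1)^2+N^2(H-1)}\ge1-\frac{(2N-1)(H-1)}{(N-1)^2}.
$$

Substitution into (9) gives

$$
\kappa\ge1+(N-1)\sigma+(H-1)\Big(1-\sigma\frac{2N-1}{N-1}\Big).
$$

The last term is nonnegative because $\sigma\le1/3$. On the stated complete digraph, (A.3) holds and $H=1$, so Theorem 1 gives equality. ∎

**Remark 2.** Multiplying all $1-\beta_{ij}$ by a common factor leaves $\bar\phi$, the $\bar d_i$ and the criterion of [1, Remark 8] unchanged. The exact coefficients are $g_i=\bar d_i(\bar\phi_i^2+\operatorname{var}\phi_i)$, and their variance terms carry the cost of speed. Schemes with companion variables, such as [8], lie outside the class considered here.

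## 4 Network Design

### 4.1 Communication Scheme on a General Digraph

Let $\mathcal G$ be strongly connected, and prescribe a positive probability vector $\bar\phi$. Denote by $K(\mathcal G,\bar\phi)$ the infimum of $\chi\tau$ over the designs with mean weights $\bar\phi$, under (A.2). For averaging, write $K(\mathcal G)$. By Theorem 1, $K(\mathcal G)\ge(N-1)/2$, with equality for the complete digraph.

Call a nonnegative circulation $f$ on $\mathcal G$ *admissible* if its support is strongly connected and contains all nodes. Such an $f$ determines $L$ through (1), and hence $\hat L=\Lambda^{1/2}L\Lambda^{-1/2}$. Under (A.2), for any clocks and small $t>0$, the weights

$$
1-\beta_{ij}=\frac{tf_{ij}}{p_i\bar\phi_j} \tag{10}
$$

give a design with mean weights $\bar\phi$ and flow $tf$. Let $\alpha>0$ be the least real part of a nonzero eigenvalue of $L$, and define

$$
W=\int_0^\infty\hat L^Te^{-s\hat L}e^{-s\hat L^T}\hat L\,ds,\qquad
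\Psi(f)=\frac1\alpha\Big(\sum_i\sqrt{\bar\phi_iW_{ii}}\Big)^2 .
$$

**Theorem 3** (*Square-root rule*). *Every design with mean weights $\bar\phi$ and flow $f$ satisfies $\chi\tau\ge\Psi(f)$. Under (A.2), for every admissible $f$, the clocks $p_i\propto\sqrt{\bar\phi_iW_{ii}}$ and the weights (10) give $\chi\tau\to\Psi(f)$ as $t\to0$. Thus*

$$
K(\mathcal G,\bar\phi)=\inf_{f\ \mathrm{admissible}}\Psi(f).
$$

*If $f_{ij}=f_{ji}$ for all $i,j$, these clocks are $p_i\propto\sqrt{f_i}$, and*

$$
\Psi(f)=\frac1{2\lambda}\Big(\sum_i\sqrt{f_i}\Big)^2. \tag{11}
$$

**Proof:** Work on $u^\perp$, where $-\hat L$ is Hurwitz. There $V=\hat L^TG\hat L$ and $W=\hat L^TG_0\hat L$, with $G=\sum_n\hat A^n(\hat A^T)^n$ and

$$
\hat LG+G\hat L^T=I+\hat LG\hat L^T,\qquad \hat LG_0+G_0\hat L^T=I .
$$

The solution of a Lyapunov equation is monotone in its right side. Hence $G\succeq G_0$ and $V\succeq W$. Lemma 1a) and the Cauchy–Schwarz inequality give $\chi\ge(\sum_i\sqrt{\bar\phi_iW_{ii}})^2$. Since $1-\rho\le\alpha$, the lower bound follows.

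The proposed clocks are positive because $\hat Le_i\ne0$. For the flow $tf$, the matrix $Z=tG$ solves $\hat LZ+Z\hat L^T=I+t\hat LZ\hat L^T$, so it tends to $G_0$. Thus $V/t\to W$. Since $\gamma,q=O(t)$, Lemma 1 gives

$$
\frac\chi t\to\sum_i\frac{\bar\phi_iW_{ii}}{p_i}=\Big(\sum_i\sqrt{\bar\phi_iW_{ii}}\Big)^2 .
$$

Also $(1-\rho)/t\to\alpha$, which proves the limit.

For symmetric $f$, the matrix $\hat L$ is symmetric and $W=\hat L/2$. Then $\bar\phi_iW_{ii}=f_i/2$, and $\alpha=\lambda$ because $x^T\Lambda Lx=\mathcal D(x)/2$. ∎

The next design is explicit and needs no limit. It is a canonical-path construction, related to the fast continuous-time chains on undirected graphs in [9]. Fix a node $o$, let $r_v=\operatorname{dist}(o,v)+\operatorname{dist}(v,o)$, and put $\Delta=\sum_v\bar\phi_vr_v^2$.

**Theorem 4.** *Assume (A.2), and let $0<\eta\le N\min_i\bar\phi_i$. There is a design with mean weights $\bar\phi$ such that*

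$$
\chi\le\eta,\qquad\tau\le\frac{2N\Delta}\eta .
$$

*Moreover, $K(\mathcal G,\bar\phi)\le(N-1)\Delta/2$ and $K(\mathcal G)\le2N^3/3$.*

**Proof:** For each $v\ne o$, choose a closed walk of length $r_v$ through $o$ and $v$, and send $\bar\phi_vr_v$ units around it. The sum $f$ of these circulations is admissible, and $\sum_if_i=\Delta$. Take $p_i=f_i/\Delta$ and the weights (10). The resulting design has $\gamma=t\Delta$ and $q\le t\Delta/\min_i\bar\phi_i$.

Along the walk of $v$, the Cauchy–Schwarz inequality gives $4(x_v-x_o)^2\le r_v\sum(x_i-x_j)^2$. Multiply by $t\bar\phi_v$ and sum over $v$. For the flow $tf$, this yields $\mathcal D(x)\ge4t\mathcal V(x)$, so $\lambda\ge2t$. By Lemma 1b),

$$
\chi\le\frac{(N-1)t\Delta}{1-q},\qquad\tau\le\frac1{2t(1-q)} .
$$

The choice $t=\eta/(2N\Delta)$ has $q\le1/2$ and proves the first claim. Letting $t\to0$ proves the second.

Among the nodes $v\ne o$, the $k$-th smallest distance from $o$ is at most $k$, and likewise for distances to $o$. Hence $\sum_vr_v^2\le4\sum_{k<N}k^2\le4N^3/3$, which gives the last claim. ∎

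### 4.2 The Worst Bidirectional Network

The sharp constant comes from the problem of the strongest column, solved by Clausen and by Keller [10]. Define $h$ on $[0,\pi]$ by

$$
h(\theta-\sin\theta\cos\theta)=\sin^3\theta,\qquad0\le\theta\le\pi .
$$

This function is symmetric about $\pi/2$, where it has its maximum $1$. Direct calculation gives

$$
h'=\tfrac32\cos\theta,\qquad h''=-\tfrac34h^{-1/3},\qquad
\int_0^{\pi/2}h^{2/3}=\frac{3\pi}8,\qquad\int_0^{\pi/2}(h')^2=\frac{9\pi}{32}. \tag{12}
$$

We include a proof of the corresponding classical inequality.

**Lemma 3.** *If $Y\ge0$ is Lipschitz on $[0,a]$ and $Y(0)=0$, then*

$$
\Big(\int_0^aY^{2/3}\Big)^3\le\frac{3a^4}{\pi^2}\int_0^a(Y')^2 .
$$

**Proof:** By scaling, take $a=\pi/2$. Hölder's inequality bounds the left side by $(\int Yh^{-1/3})^2\int h^{2/3}$. Since $Y(0)=h'(\pi/2)=0$, integration by parts gives $\int Yh^{-1/3}=\frac43\int Y'h'$. The Cauchy–Schwarz inequality and (12) now give the required constant $3\pi^2/16$. ∎

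**Theorem 5.** *a) On the bidirectional line with $N$ nodes, every averaging design satisfies*

$$
\chi\tau\ge\frac3{4\pi^2}\Big(N-\frac43\Big)^3,
$$

*and every AUC or ACU design satisfying (A.3) has $(\kappa-1)\tau\ge N^3/46$.*

*b) Uniformly over all connected bidirectional networks with $N$ nodes,*

$$
K(\mathcal G)\le\frac3{4\pi^2}N^3+O(N^2).
$$

**Proof:** a) Every circulation on the line is symmetric. Put $c_k=f_{k,k+1}$ and $c_0=c_N=0$. Then $f_i=c_{i-1}+c_i$, so $\sum_i\sqrt{f_i}\ge\sqrt2\sum_k\sqrt{c_k}$. By Theorem 3,

$$
\chi\tau\ge\frac1\lambda\Big(\sum_k\sqrt{c_k}\Big)^2 .
$$

Take any $J_1,\dots,J_{N-1}>0$, and put $J_0=J_N=0$. Choose $x$ with $x_{k+1}-x_k=J_k/c_k$, and set

$$
Q=\sum_{k=1}^{N-1}\frac{J_k^2}{c_k}=\frac{\mathcal D(x)}2,\qquad
\Omega=\sum_{i=1}^N\frac{(J_i-J_{i-1})^2}{\bar\phi_i}.
$$

Summation by parts gives

$$
Q=\sum_i(x_i-\bar\phi x)(J_{i-1}-J_i)\le\sqrt{\mathcal V(x)\,\Omega}.
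$$

Thus $1/\lambda\ge\mathcal V(x)/Q\ge Q/\Omega$. By Hölder's inequality, $Q(\sum_k\sqrt{c_k})^2\ge(\sum_kJ_k^{2/3})^3$. Therefore, for any $\bar\phi$,

$$
\chi\tau\ge\frac1\Omega\Big(\sum_kJ_k^{2/3}\Big)^3. \tag{13}
$$

For averaging, take $J_k=h(\pi k/N)$. The Cauchy–Schwarz inequality and (12) give $\Omega\le\pi\int_0^\pi(h')^2=9\pi^2/16$. Since $h^{2/3}$ is unimodal with maximum $1$,

$$
\sum_kJ_k^{2/3}\ge\frac N\pi\int_0^\pi h^{2/3}-1=\frac{3N}4-1 .
$$

The first bound follows from (13).

Under (A.3), take $J_k=\min(k,N-k)$. Then $\Omega\le N^2H$, $J_k\le N/2$, and $\sum_kJ_k=\lfloor N^2/4\rfloor\ge2N^2/9$. By (9) and (13),

$$
(\kappa-1)\tau\ge H\chi\tau\ge\frac1{N^2}\cdot\frac2N\Big(\frac{2N^2}9\Big)^3\ge\frac{N^3}{46}.
$$

b) Choose a spanning tree and root it at a centroid $o$. The branches at $o$ then have sizes $n_b\le N/2$. For a nonnegative unit vector $y=(y_v)_{v\ne o}$, let $J_v$ be the sum of $y$ over the subtree of $v$. Choose $y$ to maximize

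$$
S=\sum_{v\ne o}J_v^{2/3}.
$$

All coordinates of $y$ are positive. Indeed, raising a zero coordinate to a small $\delta$ gains at least a constant times $\delta$, while renormalization costs $O(\delta^2)$.

Let $\mathcal P(v)$ consist of the nodes on the path from $o$ to $v$, excluding $o$. The Lagrange condition is

$$
\sum_{z\in\mathcal P(v)}J_z^{-1/3}=Sy_v, \tag{14}
$$

where the multiplier is identified by multiplying by $y_v$ and summing.

Put the flow $J_v^{4/3}$ in both directions between each $v\ne o$ and its parent. Write $\nabla_vx$ for the increment of $x$ along this edge. By (14) and the Cauchy–Schwarz inequality,

$$
N\mathcal V(x)\le\sum_{v\ne o}(x_v-x_o)^2
\le S\sum_{v\ne o}y_v\sum_{z\in\mathcal P(v)}J_z^{1/3}(\nabla_zx)^2=\frac S2\mathcal D(x).
$$

Hence $\lambda\ge N/S$. Superadditivity of $t^{4/3}$ gives $f_v\le2J_v^{4/3}$ for $v\ne o$, and $f_o\le(\sum_vy_v)^{4/3}\le N^{2/3}$. By Theorem 3,

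$$
K(\mathcal G)\le\frac SN\big(S+N^{1/3}\big)^2. \tag{15}
$$

It remains to bound $S$. Fix a branch $b$, and let $y^b$ be the restriction of $y$ to it. Let $Y(k)$ be the sum of the $k$ largest coordinates of $y^b$. Interpolate $Y$ linearly on $[0,n_b]$, and keep it constant on $[n_b,n_b+1]$.

Number the nodes of the branch so that each follows all its descendants. The $k$-th node has at most $k$ nodes in its subtree, so its value of $J$ is at most $Y(k)$. By monotonicity of $Y$ and Lemma 3,

$$
\sum_{v\in b}J_v^{2/3}\le\int_0^{n_b+1}Y^{2/3}\le\Big(\frac3{\pi^2}\Big)^{1/3}(n_b+1)^{4/3}\|y^b\|^{2/3}.
$$

Sum over the branches and apply Hölder's inequality. Since $(n_b+1)^2\le n_b(n_b+3)\le n_b(N+6)/2$,

$$
S^3\le\frac3{\pi^2}\Big(\sum_b(n_b+1)^2\Big)^2\le\frac3{4\pi^2}N^2(N+6)^2 .
$$

Substitution into (15) proves b). ∎

**Remark 3.** On the line with reliable links, equal clocks and a common $\beta\to1$, Lemma 1 gives $\chi\tau\to(N-1)/(2-2\cos(\pi/N))\sim N^3/\pi^2$. Tuning every parameter of an averaging design therefore improves this value asymptotically by the factor $4/3$, and no more. This is also the gain from optimally tapering a column [10], with the clock rate in the role of the cross-sectional area.

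## 5 Examples

*Example 1 (directed ring).* An averaging design on the directed ring has $\mu_k=1-\ell+\ell e^{2\pi\mathrm ik/N}$ for some $\ell\in(0,1)$. All $\sigma_k$ equal $\ell/(1-\ell)$, so (8) gives $\chi\ge(N-1)\ell$ for any clocks. Also $1-\rho\le\ell(1-\cos(2\pi/N))$.

Equal clocks and reliable links give $\gamma=\ell$, $q=N\ell$ and $\lambda=\ell(1-\cos(2\pi/N))$. Letting $\ell\to0$ in Lemma 1b), we obtain

$$
K(\mathcal G)=\frac{N-1}{1-\cos(2\pi/N)} .
$$

Thus (8) is sharp on a sparse, nonsymmetric network too.

*Example 2 (sender-dependent weights).* Algorithm B of [1] returns weights $\beta_{ij}=\beta_i$. The following bounds cover all designs of this form, with arbitrary clocks. They therefore also cover Algorithm A of [1] when it is started from such weights.

Let $N\ge3$, and take the reliable links $(i,i+1)$ for $i<N$ and $(i,j)$ for all $j<i$. Digraphs of this kind are known to produce factorially small stationary probabilities of random walks [11]. Put

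$$
a_i=p_i(1-\beta_i),\qquad s_i=\sum_{k\ge i}a_k,\qquad z_i=\frac{\bar\phi_i}{\bar\phi_1+\dots+\bar\phi_i}.
$$

Balance of the flow across the boundary of $\{1,\dots,i\}$ reads $a_i\bar\phi_{i+1}=s_{i+1}(\bar\phi_1+\dots+\bar\phi_i)$. Equivalently, $s_{i+1}=z_{i+1}s_i$. Furthermore, $Le_N=s_{N-1}e_N-a_N\mathbf 1$, so $s_{N-1}$ is a nonzero eigenvalue of $L$. Hence

$$
\frac1\tau\le s_{N-1}=s_1\prod_{i=2}^{N-1}z_i,\qquad s_1<1. \tag{16}
$$

For averaging, $z_i=1/i$, so $\tau\ge(N-1)!/s_1$. Also $\sigma_k\ge|1-\mu_k|/2$, which gives $\sum_k\sigma_k\ge\operatorname{tr}L/2\ge s_1/2$. By (8), $\chi\ge s_1/(2(N-1))$. Every sender-dependent averaging design therefore has

$$
\tau>(N-1)!\qquad\text{and}\qquad\chi\tau\ge\frac{(N-2)!}2 .
$$

On the same digraph, link-dependent weights give $K(\mathcal G)\le2N^3/3$ by Theorem 4.

The DSA design procedure of [1] is affected as well. Under (A.3), relation (9) gives

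$$
\prod_{i=2}^{N-1}(1-z_i)\ge\bar\phi_1\ge\frac1{N^2\kappa}.
$$

Since $z_i(1-z_i)\le1/4$, (16) yields $\kappa\tau\ge4^{N-2}/N^2$, for both AUC and ACU and for every choice of clocks.

## 6 Conclusion

For time-invariant broadcast gossip with identical, equally weighted agents, the smallest DSA covariance ratio over all networks with relaxation time at most $T\ge2$ has been shown to equal $1+(N-1)/(2T-1)$. For averaging over reliable links, the infimum of $\chi\tau$ is approached by square-root clocks. It equals $(N-1)/2$ on the best network and $(3/(4\pi^2)+o(1))N^3$ on the worst bidirectional one. Over all strongly connected digraphs the worst-case order is also $N^3$, but its constant has only been located between $3/(4\pi^2)$ and $2/3$. No polynomial guarantee is possible if the mixing weights depend only on the sender.
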